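# Splitting the Semiparametric Partial Linear Model in Le Cam's Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial linear model is usually analyzed by treating an estimate of the linear coefficient as a normal observation and the residuals as nonparametric regression data. We study when this reduction is valid for all decision problems with bounded loss. Let the nonparametric component and the conditional mean of the linear covariates lie in Hölder balls on $[0,1]^d$ with positive indices $\alpha$ and $\gamma$. The design law is unknown, subject to moment and nondegeneracy bounds. The error density is unknown within a compact class with finite variance and Fisher information. We show that the model is globally asymptotically equivalent to a split experiment if and only if $\alpha+\gamma>d/2$. The split experiment consists of the design, a normal observation of the coefficient, and a nonparametric regression whose mean contains an explicit term of order $n^{-1/2}$. For normal errors with known variance and $\alpha+\gamma>d/2$, the Le Cam distance has exact order $n^{-\kappa/(2\kappa+d)}$, where $\kappa=\min\{\alpha,\gamma,(\alpha+\gamma)/2-d/4\}$. A difference based procedure attains this order.

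**Keywords and phrases:** Asymptotic equivalence, difference based method, Le Cam distance, partial linear model, semiparametric efficiency.

## 1. Introduction

Consider independent observations from the partial linear model
$$Y_i=X_i'\beta+f(U_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $(X_i,U_i)\in\mathbb R^p\times[0,1]^d$ has law $G$, and the errors have density $q$ and are independent of the design. The dimensions $p,d$ are fixed, and the intercept is included in $f$. Write
$$h(u)=E(X_1\mid U_1=u),\qquad V_i=X_i-h(U_i),\qquad \Sigma=EV_1V_1'.$$
Let $\ell=-q'/q$, $\mathcal I=\int\ell^2q$ and $J=\mathcal I\Sigma$. The matrix $J$ is the efficient information for $\beta$.

For $d=1$, Wang, Brown and Cai [19] estimate $\beta$ from differences and then smooth the residuals. When the smoothness indices of $f$ and $h$ add up to more than $1/2$, they obtain the normal theory efficiency bound for $\beta$ and the usual minimax rate for $f$. Their results suggest that (1) is essentially a normal location problem together with a nonparametric regression.

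Each such conclusion concerns one procedure and one criterion. We ask whether the experiment itself separates in this way, how much smoothness this takes, and how accurate the separation can be.

### Literature Review

Differencing was introduced to this model in [20]. Root-$n$ estimation under conditions on the sum of the two smoothness indices is treated in [10, 18, 19]. Efficient estimation with an unknown error density is studied in [9, 17], following [2]. For closely related bilinear functionals, [16] shows that the root-$n$ rate is lost when the indices add up to less than $d/2$. These results concern finite dimensional parameters.

Asymptotic equivalence [13] compares all decision problems at once. Nonparametric regression is approximated by white noise in [5], with extensions to random designs [4], nonnormal errors [11], unknown variance [7] and several dimensions [15]. Over Hölder balls these results require more than $d/2$ derivatives, and the approximation in [5] fails at the boundary [6]. Rates for the Le Cam distance in density estimation are studied in [14].

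The closest decomposition result known to us is that of Jirak, Meister and Rohde [12]. They approximate additive regression by a white noise model and, under independence assumptions on the design, by separate univariate regressions. Our argument does not pass through white noise. It allows an unknown dependence between $X$ and $U$, and it allows both $f$ and $h$ to have fewer than $d/2$ derivatives.

### Main Results

Let $\theta=(\beta,f,G,q)$, and let $\mathcal E_n=\{P_\theta\}$ be the experiment (1). In the *split experiment* $\mathcal F_n=\{Q_\theta\}$ one observes the design $(X_i,U_i)_{i\le n}$ together with
$$B\sim N\big(\beta,(nJ)^{-1}\big),\qquad R_i=f(U_i)+h(U_i)'(\beta-B)+\epsilon_i^*. \tag{2}$$
The design, $B$ and the errors $\epsilon_i^*\sim q$ are independent. If $h=0$, the parts concerning $\beta$ and $f$ are independent. In general they are linked by a term of order $n^{-1/2}$, which cannot be omitted (Remark 3).

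Under the conditions on the design and the errors stated in Section 2, we prove three results.

* For normal errors with known variance and $\alpha+\gamma>d/2$, we find the order of the Le Cam distance between $\mathcal E_n$ and $\mathcal F_n$ over Hölder balls, with no logarithmic gap (Theorem 1).
* Without any smoothness assumption, a uniformly efficient estimator of $\beta$, together with consistent estimators of $h$ and $J$, yields global asymptotic equivalence (Theorem 2).
* Over Hölder balls, for every compact class of error densities as in Section 2, equivalence holds exactly when $\alpha+\gamma>d/2$ (Theorem 3).

### The Splitting Procedure

We estimate $\beta$ efficiently and form the residuals. Fitting $\beta$ removes the noise from the residuals in $p$ directions, so we add fresh noise in those directions. To return to (1), we remove this noise and put $B$ in its place.

Section 2 treats normal errors and Section 3 general errors. Section 4 gives consequences for inference. All proofs are in Section 5.

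## 2. Normal Case

Let $\Lambda^\alpha(M)$ be the Hölder ball on $[0,1]^d$. With $r$ the largest integer smaller than $\alpha$, its members have partial derivatives of orders $0,\dots,r$ bounded by $M$, and those of order $r$ are Hölder continuous with exponent $\alpha-r$ and constant $M$.

Fix $\alpha,\gamma,M>0$ and $K\ge(p+1)^2$. The parameter set $\Theta$ consists of all $\theta$ satisfying the following conditions.

**(A)** $\beta\in\mathbb R^p$, $f\in\Lambda^\alpha(M)$, and each coordinate of $h$ has a version in $\Lambda^\gamma(M)$.

**(B)** $E(|V_1|^4\mid U_1)\le K$ and $\lambda_{\min}(\Sigma)\ge1/K$.

**(C)** $q\in\mathcal Q$. Here $\mathcal Q$ is a fixed nonempty class of densities with mean zero and variance at most $K$, and $\{\sqrt q:q\in\mathcal Q\}$ is compact in the Sobolev space $H^1(\mathbb R)$.

The law of $U_1$ is arbitrary. Condition (C) implies $1/K\le\mathcal I\le C$. For a single density, its compactness requirement just says that the Fisher information is finite. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$.

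The deficiency and the Le Cam distance are
$$\delta(\mathcal E_n,\mathcal F_n)=\inf_\Gamma\sup_{\theta\in\Theta}\mathrm{TV}(\Gamma P_\theta,Q_\theta),\qquad
\Delta(\mathcal E_n,\mathcal F_n)=\max\{\delta(\mathcal E_n,\mathcal F_n),\delta(\mathcal F_n,\mathcal E_n)\}.$$
The infimum is over Markov kernels, and TV is the total variation distance. A kernel may not depend on any part of $\theta$.

For $\alpha+\gamma>d/2$ define
$$\kappa=\min\Big\{\alpha,\ \gamma,\ \frac{\alpha+\gamma}2-\frac d4\Big\},\qquad \rho_n=n^{-\kappa/(2\kappa+d)}.$$
Divide $[0,1]^d$ into $k\asymp n^{d/(2\kappa+d)}$ equal cubes. Then
$$\sqrt{k/n}\asymp\rho_n,\qquad k^{-\alpha/d}+k^{-\gamma/d}+\sqrt n\,k^{-(\alpha+\gamma)/d}\le C\rho_n. \tag{3}$$

Let $X,H,V$ be the $n\times p$ matrices with rows $X_i'$, $h(U_i)'$, $V_i'$. We identify a function of $u$ with its vector of values at $U_1,\dots,U_n$. Matrix norms are Frobenius norms.

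Let $P$ be the orthogonal projection in $\mathbb R^n$ onto the functions that are polynomials of degree at most $\lceil\max(\alpha,\gamma)\rceil$ on each cube. Every row of $I_n-P$ is a difference sequence: it is supported in one cube and annihilates these polynomials. Set
$$W=(I_n-P)X,\qquad \tilde\beta=(W'W)^{-1}W'Y,\qquad \Pi=W(W'W)^{-1}W'. \tag{4}$$
If $W'W$ is singular, these quantities may be defined arbitrarily.

For $N(0,\sigma^2)$ errors, draw $\zeta\sim N(0,I_n)$ and put
$$B=\tilde\beta,\qquad R=Y-X\tilde\beta+\sigma\Pi\zeta. \tag{5}$$
Since $W'(Y-X\tilde\beta)=0$, the responses are recovered by
$$Y=XB+(I_n-\Pi)R. \tag{6}$$

**Theorem 1.** *Assume (A)–(C) with $\mathcal Q=\{N(0,\sigma^2)\}$, and let $\alpha+\gamma>d/2$. For all large $n$,*
$$c\rho_n\le\delta(\mathcal E_n,\mathcal F_n)\le\Delta(\mathcal E_n,\mathcal F_n)\le C\rho_n .$$
*The maps (5) and (6) attain the upper bound.*

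**Remark 1.** The rate can be written as
$$\rho_n\asymp n^{-\alpha/(2\alpha+d)}+n^{-\gamma/(2\gamma+d)}+\sqrt n\;n^{-2(\alpha+\gamma)/(2\alpha+2\gamma+d)}.$$
The first two terms are the minimax rates for $f$ and $h$. The third is $\sqrt n$ times the second order rate familiar from quadratic and bilinear functionals [3, 16]. It is the leading term whenever $|\alpha-\gamma|\le d/2$. For example, $d=\alpha=\gamma=1$ gives $\Delta\asymp n^{-3/10}$.

**Remark 2.** The lower bound uses the full class of designs allowed by (A) and (B), including discrete ones. We do not claim it for smaller design classes. The necessity statement in Theorem 3 needs only a uniform $U$ and a normal $V$.

## 3. General Case

For other error laws the exact independence behind (5) is lost. The next theorem shows that the usual expansion of an efficient estimator is a sufficient substitute.

In this theorem $U_i$ may take values in any measurable space, possibly depending on $n$. Also, $h$ may be any $\mathbb R^p$-valued function of $u$ determined by $\theta$. The objects $V$, $\Sigma$, $J$ and $\mathcal F_n$ are defined from this $h$. Put
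$$S(e)=n^{-1/2}\sum_{i=1}^nV_i\,\ell(e_i),\qquad e\in\mathbb R^n .$$

**Theorem 2.** *Let $\Theta_n$ be any parameter sets on which (C) holds, $E|V_1|^4\le K$ and $\lambda_{\min}(\Sigma)\ge1/K$. Suppose there are estimators $\hat\beta$ and $\hat J>0$, and an estimator $\hat H$ that uses only the design, such that*
$$\sqrt n(\hat\beta-\beta)-J^{-1}S(\epsilon)\to0,\qquad \hat J-J\to0,\qquad n^{-1}\|\hat H-H\|^2\to0 \tag{7}$$
*in probability, uniformly over $\Theta_n$. Then $\Delta(\mathcal E_n,\mathcal F_n)\to0$ for the experiments indexed by $\Theta_n$.*

The kernels are explicit and leave the design unchanged. Let $\hat V=X-\hat H$, let $\zeta\sim N(0,I_p)$, and let $\tau=\tau_n$ tend to zero sufficiently slowly. From $\mathcal E_n$ to $\mathcal F_n$, draw $\xi\sim N(0,\hat J^{-1})$ and set
$$B=\hat\beta+\frac{\tau\zeta}{\sqrt n},\qquad R=Y-XB+\frac{\hat V\xi}{\sqrt n}. \tag{8}$$
From $\mathcal F_n$ to $\mathcal E_n$, apply the estimator to the responses $Y^\circ=R+XB$ and set
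$$Y=Y^\circ-\hat V\Big(\hat\beta(Y^\circ)-B+\frac{\tau\zeta}{\sqrt n}\Big). \tag{9}$$

Perturbing an estimator to obtain convergence in total variation is a classical device in parametric theory [13]. Here it also controls the joint law of the estimator and all $n$ residuals. Because $h$ need not be the conditional mean, the theorem also applies to additive or high dimensional linear nuisance components whenever (7) holds.

We now return to $h(u)=E(X_1\mid U_1=u)$ and the set $\Theta$.

**Theorem 3.** *Assume (A)–(C). Then*
$$\Delta(\mathcal E_n,\mathcal F_n)\to0\quad\text{if and only if}\quad\alpha+\gamma>d/2 .$$
*If $\alpha+\gamma>d/2$, there are estimators satisfying (7) on $\Theta$. If $\alpha+\gamma\le d/2$, then $\liminf_n\delta(\mathcal E_n,\mathcal F_n)>0$. This remains true on the submodel in which $q$ is any one member of $\mathcal Q$, $U_1$ is uniform, and $V_1\sim N(0,I_p)$ is independent of $U_1$.*

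**Remark 3.** For fixed $f,G,q$, the information for $\beta$ in (1) is $\mathcal I\{\Sigma+Eh(U_1)h(U_1)'\}$. If the term $h'(\beta-B)$ were deleted from (2), the corresponding information would be $\mathcal I\Sigma$. The term is therefore needed unless $h(U_1)=0$ almost surely.

**Remark 4.** The proof shows that for $\alpha+\gamma\le d/2$ no estimator has the limit law $N(0,J^{-1})$ uniformly over $\Theta$. In particular, the condition $\alpha+\gamma>1/2$ of [19] cannot be relaxed to equality in a uniform efficiency statement.

## 4. Inference for the Two Components

Assume (A)–(C) and $\alpha+\gamma>d/2$. For any loss with values in $[0,1]$, every procedure in one experiment has a counterpart in the other whose risk differs by $o(1)$, uniformly over $\Theta$. The loss may depend on $n$ and on all components of $\theta$. Under the conditions of Theorem 1, the difference is $O(\rho_n)$.

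For example, a linear hypothesis about $\beta$ can be tested by the Wald statistic formed from $B$ and $\hat J$. Its size and power agree asymptotically with those of the chi-squared test in the model $N(\beta,(nJ)^{-1})$. The additional condition $\alpha>1/2$ imposed for testing in [19] is not needed.

Results for the nonparametric component transfer as follows.

**Corollary 1.** *Assume (A)–(C) and $\alpha+\gamma>d/2$, and let $R$ be given by (8). Let $\mathcal A_n(\theta)$ be events whose probability tends to one, uniformly in $\theta$, for the regression data $(U_i,f(U_i)+\epsilon_i)_{i\le n}$. Then their probability tends to one uniformly for $(U_i,R_i)_{i\le n}$.*

Thus any error bound that holds with probability tending to one for a regression method holds for that method applied to $R$, with the same constant. No stability property of the method is required.

**Remark 5.** On the submodel where $X_1$ is centered and independent of $U_1$, we have $h=0$, so $\gamma$ may be taken arbitrarily large. For every $\alpha>0$, model (1) is then equivalent to the product of the $X$ sample, $N(\beta,(nJ)^{-1})$ and ordinary nonparametric regression. If also $d=1$, $\alpha>1/2$, $U_1$ is uniform and the errors are normal with known variance, [4] allows the last factor to be replaced by white noise with drift $f$.

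## 5. Proofs

### 5.1. Technical Lemmas

**Lemma 1.** *Assume (A), (B) and $\alpha+\gamma>d/2$. For every fixed $M'$, uniformly over $w\in\Lambda^\alpha(M')$,*
$$E\|W-V\|^2\le Cn\rho_n^2,\qquad E|W'w|^2\le Cn\rho_n^2,\qquad E\|W'W/n-\Sigma\|\le C\rho_n .$$

*Proof.* Taylor's formula on each cube gives $|(I_n-P)w|\le C\sqrt n\,k^{-\alpha/d}$ and $\|(I_n-P)H\|\le C\sqrt n\,k^{-\gamma/d}$. Given the $U_i$, the $V_i$ are independent and centered with bounded second moments. Hence
$$E\|PV\|^2\le C\,E\operatorname{rank}P\le Ck,\qquad E|V'(I_n-P)w|^2\le Cnk^{-2\alpha/d}.$$
We have $W-V=(I_n-P)H-PV$ and $W'w=V'(I_n-P)w+H'(I_n-P)w$. The first two claims now follow from (3). The third follows from the first, the Cauchy–Schwarz inequality, and $E\|V'V/n-\Sigma\|^2\le C/n$. ∎

We shall use the following consequence of (C).

**(F)** For each $\eta>0$ there is a finite set $\Psi_\eta\subset C_c^\infty(\mathbb R)$ such that, for every $q\in\mathcal Q$, some $\psi\in\Psi_\eta$ has $\int(\psi-\ell)^2q<\eta^2$.

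Indeed, $C_c^\infty$ is dense in $L^2(q)$, and $\int(\psi-\ell)^2q=\int\{\psi\sqrt q+2(\sqrt q)'\}^2$ is continuous in $\sqrt q\in H^1$. A finite subcover gives (F). In particular, $\ell(\epsilon_1)^2$ is uniformly integrable over $\mathcal Q$.

The next lemma is the standard local asymptotic normality expansion. We write $q^n$ for the product density.

**Lemma 2.** *Let $q=q_n\in\mathcal Q$ and $e\sim q^n$. If $v\in\mathbb R^n$ is deterministic, $|v|=O(1)$ and $\max_i|v_i|\to0$, then*
$$\log\frac{q^n(e+v)}{q^n(e)}=-\sum_iv_i\ell(e_i)-\frac{\mathcal I|v|^2}2+o_P(1), \tag{10}$$
*and the laws of $e$ and $e+v$ are mutually contiguous. Suppose also that $V$ is deterministic and*
$$\mathcal I\,V'V/n\to J>0,\qquad \max_i|V_i|^2/n\to0. \tag{11}$$
*Then $S(e)\to N(0,J)$ in law. If $|v-Vt/\sqrt n|\to0$ for a fixed $t\in\mathbb R^p$, then*
$$S(e+v)=S(e)+Jt+o_P(1). \tag{12}$$

*Proof.* Put $s=\sqrt q$. Compactness gives $\|s(\cdot+x)-s-xs'\|_2=o(|x|)$ uniformly over $\mathcal Q$. The variables $w_i=2\{s(e_i+v_i)/s(e_i)-1\}$ therefore satisfy
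$$\sum_iE\{w_i+v_i\ell(e_i)\}^2\to0,\qquad \sum_iEw_i=-\mathcal I|v|^2/4+o(1).$$
Uniform integrability gives $\max_i|w_i|=o_P(1)$ and $\sum_i w_i^2=\mathcal I|v|^2+o_P(1)$. Expanding $2\sum_i\log(1+w_i/2)$ proves (10). Lindeberg's theorem and Le Cam's first lemma give the normal limit and contiguity.

For (12), let $v^*=Vt^*/\sqrt n$ and write
$$\frac{q^n(e+v+v^*)}{q^n(e)}=\frac{q^n(e+v)}{q^n(e)}\cdot\frac{q^n(e+v+v^*)}{q^n(e+v)}.$$
Apply (10) to all three ratios, using contiguity for the last one. This gives $t^{*\prime}\{S(e+v)-S(e)-Jt\}=o_P(1)$ for every $t^*$. ∎

The following lemma is the main step for general errors. It says that the efficient score can be extracted from the errors and replaced by an independent normal vector.

**Lemma 3.** *Let $V,\bar V,\tilde V$ be deterministic, with (11) and $\|\bar V-V\|^2+\|\tilde V-V\|^2=o(n)$. Let $\epsilon\sim q^n$, $\xi\sim N(0,J^{-1})$ and $\zeta\sim N(0,I_p)$ be independent. Suppose $T_0=T_0(\epsilon,\xi)$ satisfies $T_0=J^{-1}S(\epsilon)+o_P(1)$. For fixed $\tau>0$ put*
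$$T=T_0+\tau\zeta,\qquad \epsilon^*=\epsilon+(\bar V\xi-\tilde VT)/\sqrt n .$$
*Then*
$$\limsup_n\mathrm{TV}\big(\mathcal L(T,\epsilon^*),\,N(0,J^{-1})\otimes q^n\big)\le C\tau,$$
*where $C$ depends only on $p$ and an upper bound for $J$.*

*Proof.* Let $\phi$ and $\phi_\tau$ be the densities of $\xi$ and $\tau\zeta$. The map $(\xi,T,\epsilon)\mapsto(\xi,T,\epsilon^*)$ is a linear shear with Jacobian one. On $\{q^n(e)>0\}$ the density of $(T,\epsilon^*)$ is therefore $D_n(t,e)q^n(e)$, where
$$D_n(t,e)=\int\phi(x)\,\phi_\tau\big(t-T_0(e+v,x)\big)\frac{q^n(e+v)}{q^n(e)}\,dx,\qquad v=\frac{\tilde Vt-\bar Vx}{\sqrt n}.$$
The distance to be bounded equals $\int E\{\phi(t)-D_n(t,e)\}_+\,dt$ with $e\sim q^n$. So we only need a lower bound on $D_n$.

Fix $t$, let $x\sim\phi$ be independent of $e$, and put $Z=J^{-1}S(e)$. By Lemma 2, the law of $(e+v,x)$ is contiguous to that of $(\epsilon,\xi)$. Hence (10) and (12) give
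$$T_0(e+v,x)=Z+t-x+o_P(1),\qquad \frac{q^n(e+v)}{q^n(e)}=\frac{\phi(Z+t-x)}{\phi(Z)}+o_P(1).$$
Define
$$D^*(t,z)=\int\phi(x)\,\phi_\tau(x-z)\frac{\phi(z+t-x)}{\phi(z)}\,dx .$$
The factor multiplying $\phi(x)$ in this integral is bounded when $z$ is bounded. The corresponding factor in $D_n$ is nonnegative and differs from it, at $z=Z$, by $o_P(1)$. Bounded convergence and the tightness of $Z$ imply
$$\{D^*(t,Z)-D_n(t,e)\}_+=o_P(1).$$

The limit density of $Z$ is $\phi$, and $D^*$ is continuous. By dominated convergence in $t$, the upper limit of the distance is at most
$$\iint\{\phi(z)\phi(t)-\phi(z)D^*(t,z)\}_+\,dz\,dt .$$
The function $\phi(z)D^*(t,z)$ is the joint density of $(\xi_1-\tau\zeta,\ \xi_2+\tau\zeta)$, where $\xi_1,\xi_2\sim\phi$ are independent. Conditioning on $\zeta$ shows that its distance from the law of $(\xi_1,\xi_2)$ is at most $C\tau$. ∎

For the lower bounds, fix a smooth function $0\le\varphi\le1$, supported in the open unit cube and equal to one on a smaller cube. Given a partition into $k$ equal cubes, let $\varphi_j$ be its rescaling to cube $j$. There is $c_0>0$ such that
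$$a\sum_j\lambda_j\varphi_j\in\Lambda^\gamma(M),\qquad b\sum_j\mu_j\varphi_j\in\Lambda^\alpha(M) \tag{13}$$
whenever $0\le a\le c_0k^{-\gamma/d}$, $0\le b\le c_0k^{-\alpha/d}$ and $|\lambda_j|,|\mu_j|\le1$.

We also write
$$g(x)=2\Phi(\sqrt x/2)-1,$$
where $\Phi$ is the standard normal distribution function. Then $\mathrm{TV}(N(m,I),N(m',I))=g(|m-m'|^2)$, and $g$ is increasing and concave.

### 5.2. Proof of Theorem 1

By rescaling we may take $\sigma=1$.

**Upper bound.** Let $\Omega=\{\lambda_{\min}(W'W/n)\ge1/(2K)\}$. Lemma 1 gives $\Pr(\Omega^c)\le C\rho_n$. Condition on a design in $\Omega$. Since $X=W+PX$, the map (5) gives
$$B-\beta=(W'W)^{-1}W'(f+\epsilon),\qquad R=f-\Pi f+PX(\beta-B)+\epsilon^*,$$
where $\epsilon^*=(I_n-\Pi)\epsilon+\Pi\zeta$. This vector is standard normal and independent of $B$.

Compare first the law of $B$ with that in (2), and then the conditional laws of $R$ given $B$. We have $H-PX=W-V$ and $|\Pi f|\le C|W'f|/\sqrt n$. The conditional total variation distance is therefore at most
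$$C\Big(\frac{|W'f|}{\sqrt n}+\Big\|\frac{W'W}n-\Sigma\Big\|+\frac{\|W-V\|}{\sqrt n}\Big).$$
Its expectation is at most $C\rho_n$ by Lemma 1. On $\Omega$ the map (6) undoes (5), so the reverse deficiency is also at most $C\rho_n$.

**Lower bound.** Let $\Gamma$ be any kernel from $\mathcal E_n$ to $\mathcal F_n$, and let $\delta$ be its maximal error. We may take $p=1$. For larger $p$, one appends independent random signs with zero coefficients to the covariate and discards the extra coordinates of the output.

*Step 1: the kernel may be assumed to preserve the design.* Consider a reduced model with parameters $|\beta|\le1$, $\mu\in[-1,1]^k$ and $\lambda\in\{-1,1\}^k$, and with amplitudes $a,b$ as in (13). The label $j_i$ is uniform on $\{1,\dots,k\}$, the sign $s_i\in\{-1,1\}$ has conditional mean $a\lambda_{j_i}$, and
$$Y_i=\beta s_i+b\mu_{j_i}+\epsilon_i .$$
Its split version is (2) with $f(U_i)=b\mu_{j_i}$, $h(U_i)=a\lambda_{j_i}$ and $J=1-a^2$. Let $D$ be the unordered list of the pairs $(j_i,s_i)$. We construct from $\Gamma$ a kernel $\Gamma'$ between the reduced experiments that preserves $D$ and has error at most
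$$\delta'=2\delta+1/n .$$

The idea is to mark the observations so that new ones cannot be fabricated. Random supports play a similar role in the lower bounds of [1].

Choose $L$ points in each set $\{\varphi_j=1\}$. A *key* $\omega$ assigns a number $\omega(u,s)\in\{1/L^2,2/L^2,\dots,1/L\}$ to each chosen point $u$ and each sign $s$. Given the reduced data, draw a key uniformly at random. Draw $U_i$ uniformly from the $L$ points in cube $j_i$, and set
$$X_i=s_i+r_i\,\omega(U_i,s_i),$$
where the $r_i$ are independent fair signs. Apply $\Gamma$ to $(X_i,U_i,Y_i)_{i\le n}$.

In this step, $o(1)$ refers to $L\to\infty$ with $n$ fixed. For each key, the design law satisfies (A) and (B), with $h=a\sum\lambda_j\varphi_j$ and $\Sigma=1-a^2+o(1)$. The input of $\Gamma$ is within $o(1)$ of the corresponding $P_\theta$. Its output is thus within $\delta+o(1)$ of $Q_\theta$.

Call an output design $(\tilde X_i,\tilde U_i)$ *valid* if the $\tilde U_i$ are distinct chosen points and
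$$|\tilde X_i-\tilde s_i|=\omega(\tilde U_i,\tilde s_i)\quad\text{for all }i,\qquad\text{where }\tilde s_i=\operatorname{sign}\tilde X_i .$$
Under $Q_\theta$ the design is valid with probability at least $1-n^2/L$.

Given the input, the entries of the key other than the $\omega(U_i,s_i)$ are uniform and independent of the output. So the probability that the output is valid and contains a pair $(\tilde U_i,\tilde s_i)$ absent from the input is at most $n/L$. With probability at least $1-\delta-o(1)$, the $n$ output pairs are therefore a permutation of the input pairs.

Let $\Gamma'$ report the labels and signs of the output, together with $B$ and $R$, when this happens. Otherwise let it report the input design with $B=0$ and $R=0$. Its error is at most $2\delta+o(1)$, which is at most $\delta'$ for large $L$.

From now on, list the observations in lexicographic order of $(j_i,s_i)$, with ties in random order. Write $P^D_{\beta,\mu}$ and $Q^D_{\beta,\mu,\lambda}$ for the conditional laws given $D$. The first does not depend on $\lambda$. Because $D$ is preserved,
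$$E_\lambda\,\mathrm{TV}\big(\Gamma'P^D_{\beta,\mu},\,Q^D_{\beta,\mu,\lambda}\big)\le\delta'\qquad\text{for all }\beta,\mu,\lambda. \tag{14}$$

Give $\lambda$ the uniform prior. Let $N_j$ be the number of observations with label $j$, and let $A_j$ be the sum of their signs. The posterior of $\lambda$ is a product measure with means
$$m_j=\tanh(A_j\operatorname{artanh}a),\qquad |m_j|\le2a|A_j| .$$
Since $n/k$ grows as a power of $n$, Chernoff's bound shows that all $N_j$ lie in $[n/(2k),2n/k]$ with probability tending to one. The moment calculations below are conditional on such counts, given which the cubes are independent. We always have $a^2n/k\le1/32$, so
$$EA_j^4\le CN_j^2,\qquad Em_j^2\le4a^2(N_j+a^2N_j^2)\le\min\{1/2,\ Ca^2N_j\}. \tag{15}$$

*Step 2: the case $\kappa=\gamma$.* Take $\beta=b=0$ and $a=ck^{-\gamma/d}\asymp\rho_n$, with $c$ small. Given $D$, draw $\lambda$ and $\lambda'$ independently from the posterior, and let $h,h'\in\mathbb R^n$ be the corresponding vectors. By (14) and the triangle inequality,
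$$E\,\mathrm{TV}\big(Q^D_{0,0,\lambda},Q^D_{0,0,\lambda'}\big)\le2\delta' .$$
The distance inside the expectation is $E_B\,g(B^2|h-h'|^2)$. Since $|h-h'|\le2a\sqrt n$, it is at least $c|h-h'|/\sqrt n$.

We have $\Pr(\lambda_j\ne\lambda_j'\mid D)=(1-m_j^2)/2$, so (15) gives $E|h-h'|^2\ge a^2n$. It follows that $E|h-h'|\ge a\sqrt n/2$. Hence $\delta'\ge c\rho_n$.

*Step 3: the remaining cases.* Take $b=c_0k^{-\alpha/d}$, and choose $a$ and numbers $x_j\in[-1,1]$ as follows.

(i) If $\kappa=\alpha$, let $a=0$ and $x_j=\operatorname{sign}(A_j)/\sqrt k$. Then $b\asymp\rho_n$.

(ii) If $\kappa<\min(\alpha,\gamma)$, let $a=c_0k^{-\gamma/d}$ and $x_j=m_j$. Then $a=o(\rho_n)$ and $\sqrt n\,ab\asymp\rho_n$.

Let $Q^\circ_{\beta,\mu}$ be the law under which $B\sim N(\beta,1/n)$ and $R\sim N((b\mu_{j_i})_i,I_n)$ are independent. It is within $Ca$ of $Q^D_{\beta,\mu,\lambda}$. The quantity
$$e(D,\beta,\mu)=\mathrm{TV}\big(\Gamma'P^D_{\beta,\mu},\,Q^\circ_{\beta,\mu}\big)$$
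does not involve $\lambda$. By (14), it satisfies $E_\lambda e(D,\beta,\mu)\le\delta'':=\delta'+Ca$ for every fixed $\beta,\mu,\lambda$.

Let $\mu$ be uniform on $[-1,1]^k$ and independent of $D$. Then $Ee(D,0,\mu)\le\delta''$. Let $\mu_j'$ be the increasing transform of $\mu_j$ that has conditional density $(1-x_jv/2)/2$ at $v\in[-1,1]$. Equating distribution functions gives
$$\mu_j'-\mu_j=-x_j(1-\mu_j'^2)/4,\qquad E(\mu_j'-\mu_j\mid D)=-x_j/6. \tag{16}$$

Although $\mu'$ depends on $D$, there is an event $\mathcal B$ of probability at least $0.89$ such that
$$E\big[e(D,n^{-1/2},\mu')\,1_{\mathcal B}\big]\le10\delta''. \tag{17}$$

In case (i), the law of $(D,\mu')$ has density $\mathcal R=\prod_j(1-x_j\mu_j'/2)$ with respect to the law of $(D,\mu)$. The mean of $\mathcal R$ under the former law is at most $(1+1/(12k))^k<1.1$. So we may take $\mathcal B=\{\mathcal R\le10\}$.

In case (ii), consider the prior under which $\lambda$ is uniform and, given $\lambda$, the $\mu_j'$ are independent with densities $(1-\lambda_jv/2)/2$. Draw $D$ given $\lambda$, independently of $\mu'$. The posterior of $\lambda$ given $D$ is a product measure and these densities are affine in $\lambda_j$. This prior therefore produces exactly the law of $(D,\mu')$ defined above, and (17) holds with $\mathcal B$ the whole space.

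Now compare the two parameter values $(0,\mu)$ and $(n^{-1/2},\mu')$. Put
$$z_i=b(\mu'_{j_i}-\mu_{j_i}),\qquad Z=-\frac1{\sqrt n}\sum_is_iz_i=\sum_jZ_j,\qquad Z_j=-\frac{bA_j(\mu_j'-\mu_j)}{\sqrt n}.$$
By (16), each $Z_j$ is nonnegative. The squared standardized distance between the two means is $1+|z|^2$ under $Q^\circ$. Under $P^D$ it is only $1+|z|^2-2Z$. A kernel cannot increase total variation, and $g$ is concave. Therefore
$$e(D,0,\mu)+e(D,n^{-1/2},\mu')\ge g(1+|z|^2)-g(1+|z|^2-2Z)\ge2Z\,g'(1+|z|^2). \tag{18}$$

It remains to bound $|z|$ and $Z$. By (16),
$$|z|^2\le b^2\sum_jN_jx_j^2,\qquad EZ_j=\frac{b\,E(A_jx_j)}{6\sqrt n},\qquad EZ_j^2\le\frac{b^2E(A_j^2x_j^2)}n .$$
In case (i), $x_j^2\le1/k$ and $E(A_jx_j)=E|A_j|/\sqrt k\asymp\sqrt n/k$. In case (ii), $E(A_jx_j)=E(A_j\lambda_j)=aN_j$, and (15) applies. In both cases we obtain
$$E|z|^2\le C,\qquad EZ_j\ge c\rho_n/k,\qquad EZ_j^2\le C\rho_n^2/k^2 .$$

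The $Z_j$ are independent and $k\to\infty$. Chebyshev's inequality gives $Z\ge c\rho_n$ with probability tending to one. With probability at least $1/2$, this event, the event $\mathcal B$ and an inequality $|z|^2\le C$ all hold.

Taking expectations in (18) over their intersection gives $11\delta''\ge c\rho_n$. Since $a+1/n=o(\rho_n)$, we conclude that $\delta\ge c\rho_n$. ∎

### 5.3. Proof of Theorem 2

Fix $\tau>0$ and take any sequence $\theta_n\in\Theta_n$. Passing to a subsequence, we may assume that $\mathcal I$ and $\Sigma$ converge. Replacing $J$ by its limit changes the normal laws below by $o(1)$.

The fourth moment bound and (7) give sets of designs, with probability tending to one, along which (11) holds, $\|\hat V-V\|^2=o(n)$, and the first two limits in (7) hold conditionally. Both kernels preserve the design, so it suffices to argue conditionally along these sets.

For (8), we may replace $\xi$ by an independent $N(0,J^{-1})$ vector at a cost of $o(1)$ in total variation. With $T=\sqrt n(B-\beta)$,
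$$R=f+H(\beta-B)+\epsilon+(\hat V\xi-VT)/\sqrt n .$$
Apply Lemma 3 with $T_0=\sqrt n(\hat\beta-\beta)$, $\bar V=\hat V$ and $\tilde V=V$. It shows that the law of $(B,R)$ is within $C\tau+o(1)$ of (2).

For (9), start from (2) and put $\xi=\sqrt n(B-\beta)$. Then
$$Y^\circ=X\beta+f+\epsilon^*+V\xi/\sqrt n .$$
By Lemma 2, the law of $Y^\circ$ is contiguous to that of the responses in (1). Hence (7) and (12) give
$$T_0:=\sqrt n\{\hat\beta(Y^\circ)-B\}=J^{-1}S(\epsilon^*+V\xi/\sqrt n)-\xi+o_P(1)=J^{-1}S(\epsilon^*)+o_P(1).$$
With $T=T_0+\tau\zeta$, the output of (9) is
$$X\beta+f+\epsilon^*+(V\xi-\hat VT)/\sqrt n .$$
By Lemma 3 its law is within $C\tau+o(1)$ of (1).

Thus both maximal errors have upper limit at most $C\tau$. Letting $\tau_n\to0$ sufficiently slowly completes the proof. ∎

### 5.4. Proof of Theorem 3

**Sufficiency.** Let $\alpha+\gamma>d/2$. We verify (7), and all stochastic orders are uniform over $\Theta$.

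By Lemma 1, $\hat H=PX$ satisfies the last condition in (7). The same lemma shows that
$$\tilde\beta-\beta=(W'W)^{-1}W'(f+\epsilon)=O_P(n^{-1/2}).$$
We improve $\tilde\beta$ by one Newton step, choosing the score by the integration by parts criterion of [8].

Fix $\eta\in(0,1)$. For $\psi\in\Psi_\eta$ and $f_0\in\Lambda^\alpha(M)$, put
$$\mathcal D(\psi,f_0)=E\{\psi(\epsilon_1+f(U_1)-f_0(U_1))-\ell(\epsilon_1)\}^2 .$$
The Hölder ball is totally bounded in the supremum norm. By (F), there is therefore a finite list of pairs $(\psi,f_0)$ on which $\min\mathcal D\le4\eta^2$ for every $\theta$.

Use the first $n_0=\lfloor\sqrt n\rfloor$ observations to compute the estimator (4), say $\tilde\beta_0$. Then select the pair minimizing
$$\frac1{n_0}\sum_{i\le n_0}(\psi^2-2\psi')\big(Y_i-X_i'\tilde\beta_0-f_0(U_i)\big).$$
Integration by parts gives $E\psi'(\epsilon_1+x)=E\psi(\epsilon_1+x)\ell(\epsilon_1)$. The criterion therefore equals $\mathcal D(\psi,f_0)-\mathcal I+o_P(1)$. Let $\hat{\mathcal I}$ be the larger of $1/K$ and minus its minimum. With probability tending to one, the selected pair satisfies
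$$\mathcal D(\psi,f_0)\le5\eta^2,\qquad |\hat{\mathcal I}-\mathcal I|\le5\eta^2 .$$

Condition on such a selection and use only the remaining observations. Omitting $n_0$ observations changes $S(\epsilon)$ by $o_P(1)$, so we continue to write $n$ for the sample size. Define
$$\hat J=\hat{\mathcal I}\,\frac{W'W}n,\qquad \hat\beta=\tilde\beta+\frac{\hat J^{-1}}n\sum_iW_i\,\psi\big(Y_i-X_i'\tilde\beta-f_0(U_i)\big).$$

Put $e_i=\epsilon_i+f(U_i)-f_0(U_i)$. Taylor's formula gives
$$\frac1{\sqrt n}\sum_iW_i\psi\big(e_i-X_i'(\tilde\beta-\beta)\big)=\frac1{\sqrt n}\sum_iW_i\psi(e_i)-\Big\{\frac1n\sum_iW_iX_i'\psi'(e_i)\Big\}\sqrt n(\tilde\beta-\beta)+o_P(1). \tag{19}$$
The remainder is negligible because $\psi''$ is bounded and $\sum_i|W_i||X_i|^2=O_P(n)$.

By Lemma 1, $W_i$ may be replaced by $V_i$ in the matrix in braces. Since $E(V_1\mid U_1)=0$, that matrix equals
$$E\{V_1V_1'\psi(e_1)\ell(\epsilon_1)\}+o_P(1)=J+O(\eta)+o_P(1).$$

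For the first sum on the right of (19), let $w(u)=E\psi(\epsilon_1+f(u)-f_0(u))$. This is a smooth function with bounded derivatives composed with $f-f_0$. Hence $w\in\Lambda^\alpha(M')$, where $M'$ depends on $\eta$ but not on $n$ or $\theta$. Lemma 1 gives $W'w/\sqrt n=o_P(1)$.

Given the design, the variables $\psi(e_i)-w(U_i)$ are independent, centered and bounded. So their weights $W_i$ may also be replaced by $V_i$. It follows that
$$\frac1{\sqrt n}\sum_iW_i\psi(e_i)=S(\epsilon)+\frac1{\sqrt n}\sum_iV_i\{\psi(e_i)-w(U_i)-\ell(\epsilon_i)\}+o_P(1).$$
By (B), the middle term has second moment at most $C\eta^2$.

Combining these facts,
$$\sqrt n(\hat\beta-\beta)-J^{-1}S(\epsilon)=\eta\,O_P(1)+o_P(1),\qquad \hat J-J=O(\eta^2)+o_P(1),$$
where the $O_P$ and $O$ bounds do not depend on $\eta$. Letting $\eta_n\to0$ sufficiently slowly gives (7), and Theorem 2 applies.

**Necessity.** Let $\alpha+\gamma\le d/2$ and consider the submodel in the theorem. We use two priors with random signs, as in [16].

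Let $k$ be the smallest $d$th power that is at least $n$. Set $a=c_0k^{-\gamma/d}$ and $b=c_1/(a\sqrt n)$. For a small constant $c_1>0$, both amplitudes satisfy the conditions of (13), and both tend to zero. Take $\beta=0$ and
$$h=\Big(a\sum_j\lambda_j\varphi_j,\,0,\dots,0\Big)',\qquad f=\pm b\sum_j\lambda_j\varphi_j .$$
Let $\bar P_+$ and $\bar P_-$ be the laws of the data for the two signs of $f$, averaged over uniform $\lambda\in\{-1,1\}^k$.

We first show that these mixtures are close. Given the $U_i$, the cubes are independent. In a cube with $N_j$ observations, let $\nu_\pm$ be the density of the $X$ values when $\lambda_j=\pm1$. Let $\pi_\pm$ be the density of the $Y$ values when $f=\pm b\varphi_j$. The two mixture densities in this cube are
$$p_+=\tfrac12(\nu_+\pi_++\nu_-\pi_-),\qquad p_-=\tfrac12(\nu_+\pi_-+\nu_-\pi_+).$$
Both their sum and their difference factorize. Thus
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}
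=\frac12\int\frac{(\nu_+-\nu_-)^2}{\nu_++\nu_-}\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le CN_j^2a^2b^2 .$$
For the last inequality, each integral is at most twice a squared Hellinger distance. That distance is subadditive over independent observations, and a shift by $x$ contributes at most $x^2/4$ times the Fisher information.

Since $\sum_jEN_j^2\le2n$, the squared Hellinger distance between $\bar P_+$ and $\bar P_-$ is at most $Cc_1^2$. Fix $c_1$ so that
$$\mathrm{TV}(\bar P_+,\bar P_-)\le1/2. \tag{20}$$

Suppose that $\delta(\mathcal E_n,\mathcal F_n)\to0$ along a subsequence. Then there is a randomized estimator $B$ for which $\sqrt n(B-\beta)$ has the limit law $N(0,\mathcal I^{-1}I_p)$ uniformly on the submodel.

Take any sequence of the functions $f,h$ above. Consider testing $\beta=0$ against $\beta=(n^{-1/2},0,\dots,0)'$ with these functions known. By (10), the likelihood ratio test asymptotically rejects for large values of
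$$Z_n=\mathcal I^{-1}n^{-1/2}\sum_iX_{i1}\,\ell(Y_i-f(U_i)).$$
Since $EX_{11}^2\to1$, the statistics $Z_n$ and $\sqrt nB_1$ have the same limit laws under both hypotheses. For each $t$, the test $\{\sqrt nB_1>t\}$ is therefore asymptotically most powerful. By the equality case of the Neyman–Pearson lemma, it agrees with $\{Z_n>t\}$ with probability tending to one. Hence, at $\beta=0$,
$$\sqrt nB_1=Z_n+o_P(1), \tag{21}$$
uniformly in $\lambda$ and in the sign of $f$.

Choose a bounded smooth $\psi$ with bounded derivatives such that $E\psi(\epsilon_1)=0$ and $E(\psi-\ell)^2(\epsilon_1)\le\eta^2$. Consider the statistic
$$T_n=\mathcal I^{-1}n^{-1/2}\sum_iX_{i1}\psi(Y_i)-\sqrt nB_1 .$$
By (21), up to $o_P(1)$ it equals
$$\mathcal I^{-1}n^{-1/2}\sum_iX_{i1}\{\psi(\epsilon_i+f(U_i))-\ell(\epsilon_i)\}.$$
This expression has variance at most $\eta^2/\mathcal I^2+o(1)$. Its mean is
$$\pm\sqrt n\,ab\,\frac{E\psi'(\epsilon_1)}{\mathcal I}\int\varphi^2+O(\sqrt n\,ab^2)=\pm c_1\{1+O(\eta)\}\int\varphi^2+o(1).$$

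Take $\eta$ small relative to $c_1$. For all large $n$, the sign of $T_n$ then identifies the sign of $f$ with probability at least $0.9$, uniformly in $\lambda$. This gives $\mathrm{TV}(\bar P_+,\bar P_-)\ge0.8$, contradicting (20). ∎

### 5.5. Proof of Corollary 1

By Theorems 2 and 3, we may assume that $R$ follows (2). Take any sequence $\theta_n$, and condition on the design and on $B$. When $\sqrt n|B-\beta|$ is bounded, the shift $v=H(\beta-B)$ satisfies $|v|=O(1)$ and $\max_i|v_i|\to0$, because $h$ is bounded.

Since $\sqrt n(B-\beta)$ is tight, Lemma 2 shows that the law of $(U_i,R_i)_{i\le n}$ is contiguous to that of $(U_i,f(U_i)+\epsilon_i)_{i\le n}$. The complement of $\mathcal A_n(\theta_n)$ therefore has probability tending to zero. ∎
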